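# How Semi-Global Is Model-Independent Leader Tracking? Matching Bounds on the Worst-Case Region of Attraction of Euler-Lagrange Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model-independent algorithm of Ye, Anderson and Yu makes a directed network of Euler-Lagrange agents track a leader semi-globally. We determine, up to constant factors, the radius $R^*$ of initial errors from which tracking is guaranteed for all agents obeying the standard bounds. Let $\eta$ and $\eta\mu$ be the position and velocity gains, and let $k_C$ be the Coriolis bound. For a fixed leader-rooted graph and agents with at least two degrees of freedom, the answer depends on an explicit imbalance $\delta$, which vanishes exactly when each strongly connected component is detail-balanced. If $\delta=0$, sufficiently large gains give global tracking. If $\delta>0$, no gains do. For sufficiently large gains, $R^*$ then has order $\eta\mu^2/(k_C\delta^2)$, with constants that are uniform over strongly connected follower graphs of given size and weight range. Now suppose the network switches among finitely many connected undirected follower graphs whose grounded Laplacians are not all proportional. For three or more degrees of freedom, and sufficiently large gains and dwell time $\pi_d$, the radius has order $\eta\mu\pi_d/k_C$. No dwell time is then enough for global tracking, although each graph alone gives it. The diverging examples use smooth, almost constant inertia matrices that depend on the gains, and arbitrarily small disturbances.

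**Index Terms.** Euler-Lagrange agent, model-independent control, region of attraction, directed graph, detailed balance, dwell time.

## I. Introduction

A coordination algorithm for Euler-Lagrange agents is called model-independent if it uses neither the agents' equations nor an adaptive estimate of them. Its gains are computed from bounds on the dynamics. Any guarantee must therefore hold for every plant that obeys those bounds.

The known guarantees depend on the graph. On undirected graphs the coupling has a potential, and energy arguments give global consensus or rendezvous [2], [3], [6]. On directed graphs, the constant-gain results for rendezvous [4], leaderless consensus [5] and event-triggered control [6] are semi-global: the gains must grow with the initial error. The same is true of the leader tracking result of Ye, Anderson and Yu [1], which allows gravity, disturbances, a moving leader and slow switching. These are sufficient conditions, and they do not say what happens outside the certified region.

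The closest negative result known to us concerns a single manipulator. Zhao, Zhu and Guo [7] construct one that no PID controller with scalar gains regulates globally. Their inertia matrix is a scalar multiple of the identity, and its gradient sustains a circular orbit. We also use scalar inertia matrices to bend trajectories. In [7] the orbit is kept alive by the integrator. Here there is no integrator, and the energy has to come from the network.

Rotating motions caused by directed coupling also occur in cyclic pursuit with an offset angle [8] and in consensus on spheres [10]. The interaction of gyroscopic and nonconservative forces in linear systems is classical [9]. On the positive side, we use a Lyapunov cross term of adjustable weight, as in [11], and an input-to-state estimate in the spirit of [12].

### A. Motivation for Studying the Region of Attraction

One step in the proof of [1] dominates a cubic Coriolis term by the damping. It requires
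$$\tfrac12\eta\mu^2\lambda_{\min}(X)>k_C\mathcal X,$$
where $\mathcal X$ bounds the position error and $X$ is a matrix determined by the graph. That argument cannot certify a radius of larger order than
$$\rho=\eta\mu^2/k_C .$$
It is natural to ask whether the length $\rho$ belongs to the closed loop or only to the Lyapunov function. One may also ask which feature of the graph is responsible, and how the dwell time changes the answer.

### B. Contributions of This Paper

We give lower and upper bounds of the same order for the guaranteed radius. To our knowledge, no upper bound was previously available for this algorithm.

Theorem 1 treats fixed graphs and agents with at least two degrees of freedom. It characterises the graphs on which the algorithm can be made global. On every other graph, $\rho$ is the true order of the radius at large gains. On strongly connected follower graphs with weights in a fixed range, the factor multiplying $\rho$ has order $\delta^{-2}$, where $\delta$ measures the failure of detailed balance.

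Theorem 2 treats switching among connected undirected follower graphs whose grounded Laplacians are not all proportional. For at least three degrees of freedom, and large gains and dwell time, the radius has order $\rho\pi_d/\mu$.

The mechanism is the same in both cases. A Coriolis force is quadratic in the speed, so at high speed it can steer an agent against any linear feedback. Steering does no work. It can, however, hold the agents on paths along which unbalanced coupling or switching supplies more energy than the damping removes.

Section II gives preliminaries and defines the radius. Sections III and IV treat fixed and switching graphs. Section V gives an explicit example, and Section VI concludes.

## II. Background and Problem Statement

### A. Mathematical Notation and Standard Results

Norms are Euclidean or induced Euclidean, and $\mathrm i$ is the imaginary unit. An $n\times n$ matrix acts on $\mathbb R^{np}$ through its Kronecker product with $I_p$. The set-valued signum $\operatorname{Sgn}$ has $\operatorname{Sgn}(0)=[-1,1]$ and acts on each real component, with $\mathbb C$ identified with $\mathbb R^2$. The symbols $c,\bar c$ denote positive constants that may change between occurrences.

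We use three classical theorems.

- **(W1)** [13] Let $E\subset\mathbb R^p$ be closed and $\phi:E\to\mathbb R^p$ continuous. Suppose $\phi(x)^\top(x'-x)=o(\|x'-x\|)$ uniformly for $x,x'$ in compact subsets of $E$. Then some $\psi\in C^1(\mathbb R^p)$ has $\psi=0$ and $\nabla\psi=\phi$ on $E$.
- **(W2)** [13] A $C^1$ function on $\mathbb R^p$ can be approximated, in value and gradient, by a smooth function to within any continuous positive error function.
- **(FP)** [14] A set-valued self-map of a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point if it has closed graph and nonempty convex values.

### B. Graph Theory

The leader is node $0$ and the followers are $1,\dots,n$. The weight $a_{ij}\ge0$ is positive when $i$ senses $j$, and $a_{ii}=0$. *Every graph in this paper contains a directed spanning tree rooted at the leader.* The grounded Laplacian $L\in\mathbb R^{n\times n}$ has $L_{ii}=\sum_{j=0}^na_{ij}$ and $L_{ij}=-a_{ij}$ for $i\ne j$.

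The matrix $L$ is a nonsingular M-matrix, as are its principal submatrices and Schur complements [15]. Its inverse $G=L^{-1}$ is nonnegative, and $G_{ij}>0$ exactly when $i=j$ or a path leads from $j$ to $i$.

**Definition 1.** The *imbalance* of the graph is
$$\delta=\max_{i,j,k}\frac{|G_{ij}G_{jk}G_{ki}-G_{ik}G_{kj}G_{ji}|}{G_{ii}G_{jj}G_{kk}}. \tag{1}$$

A set of followers is *detail-balanced* if there are $\gamma_i>0$ with $\gamma_ia_{ij}=\gamma_ja_{ji}$ for all $i,j$ in the set. Formula (1) is a quantitative form of Kolmogorov's cycle criterion for this property [16].

Let $\mathcal S=\mathcal S(n,\underline a,\bar a)$ be the class of graphs whose $n$ followers are strongly connected and whose nonzero weights lie in $[\underline a,\bar a]\subset(0,\infty)$. A constant is *uniform* if it depends only on $n,\underline a,\bar a$. The class has finitely many edge patterns, each with a compact set of weights. A quantity that is continuous and positive for a given pattern therefore has uniform positive upper and lower bounds there.

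For a positive diagonal matrix $\Gamma=\operatorname{diag}(\gamma_i)$, write
$$\Gamma L=S+A,\qquad S=S^\top,\quad A=-A^\top .$$

**Lemma 1.**

(a) Some $\Gamma$ gives $S>0$.

(b) We have $\delta=0$ if and only if every strongly connected component of followers is detail-balanced. In that case the diagonal block of $L$ for each component admits a $\Gamma$ with $S>0$ and $A=0$.

(c) On $\mathcal S$ one can achieve $cI\le\Gamma\le I$, $S\ge cI$ and $\|A\|\le\bar c\delta$, with uniform constants.

*Proof.* Put $x=G\mathbf 1>0$. The off-diagonal entries of $S$ are nonpositive, so
$$\lambda_{\min}(S)\ge\min_i (Sx)_i/x_i. \tag{2}$$
The standard choice $\gamma_i=(G^\top\mathbf 1)_i/x_i$, see [17], gives $2Sx=\Gamma\mathbf 1+\mathbf 1$. This proves (a).

Both products in the numerator of (1) vanish unless $i,j,k$ lie in one component. The block of $G$ for a component is the inverse of the corresponding block of $L$. We may therefore assume strong connectivity.

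We have $2A=L^\top(G^\top\Gamma-\Gamma G)L$. Under detailed balance, some $\Gamma G$ is thus symmetric, and $\delta=0$. In general, the choice $\gamma_i=G_{1i}/G_{i1}$ gives
$$\gamma_iG_{ij}-\gamma_jG_{ji}=\frac{G_{1i}G_{ij}G_{j1}-G_{1j}G_{ji}G_{i1}}{G_{i1}G_{j1}} .$$
Hence $\|A\|\le\bar c\delta$. Since $Sx=\Gamma\mathbf 1-Ax$, (2) gives $S\ge cI$ whenever $\delta$ is below a uniform threshold. This proves (b) and, after rescaling $\Gamma$, proves (c) below the threshold. Above the threshold, the matrix from (a), rescaled, satisfies (c). ∎

The next lemma shows that any imbalance can be detected by three followers.

**Lemma 2.** Let $\delta>0$. There exist a set $\mathcal I$ of three followers, a diagonal matrix $D$ that is positive on $\mathcal I$ and zero elsewhere, a number $\vartheta\in(0,\sqrt3)$, and a unit vector $z^0\in\mathbb C^n$ such that
$$\ker\big(L-(1-\mathrm i\vartheta)D\big)=\mathbb Cz^0,\qquad z_j^0\ne0\quad(j\in\mathcal I).$$
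On $\mathcal S$, we have $\vartheta\ge c\delta$, $\|D\|\le\bar c$ and $|z^0_j|\ge c$ for $j\in\mathcal I$, with uniform constants.

*Proof.* Let $\mathcal I=\{1,2,3\}$ attain the maximum in (1), and read its indices modulo 3. Let $H=(G_{\mathcal{II}})^{-1}$ be the Schur complement of $L$ on $\mathcal I$. Write its off-diagonal entries as $-h_{jk}\le0$. Whether $h_{jk}$ vanishes depends only on the edge pattern.

For a $3\times3$ matrix put $\Delta(Y)=Y_{12}Y_{23}Y_{31}-Y_{13}Y_{32}Y_{21}$. Expanding the cofactors gives $\Delta(Y^{-1})=-\Delta(Y)/(\det Y)^2$. After reordering $\mathcal I$ if necessary,
$$h_+:=h_{12}h_{23}h_{31}>h_-:=h_{13}h_{32}h_{21}\ge0,$$
and $1-h_-/h_+\ge c\delta$ on $\mathcal S$.

For $0\le\vartheta<\sqrt3$, define a nonnegative matrix $Z(\vartheta)$ by
$$(Z(\vartheta)r)_{j+1}=\frac{2\vartheta H_{jj}r_j+(\sqrt3+\vartheta)h_{j,j-1}r_{j-1}}{(\sqrt3-\vartheta)h_{j,j+1}} . \tag{3}$$
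Its spectral radius is $(h_-/h_+)^{1/3}<1$ at $\vartheta=0$, and tends to infinity as $\vartheta\to\sqrt3$. It is irreducible for $\vartheta>0$. By continuity and the Perron-Frobenius theorem, $Z(\vartheta)r=r$ for some $\vartheta\in(0,\sqrt3)$ and $r>0$.

Set $z_j=r_je^{2\pi\mathrm ij/3}$ and $u_j^\pm=h_{j,j\pm1}r_{j\pm1}/r_j$. Then
$$\frac{(Hz)_j}{z_j}=D_{jj}-\mathrm i\frac{\sqrt3}{2}(u_j^+-u_j^-),\qquad D_{jj}:=H_{jj}+\frac{u_j^++u_j^-}{2}.$$
By (3), this equals $(1-\mathrm i\vartheta)D_{jj}$. Thus $1-\mathrm i\vartheta$ is a nonreal eigenvalue of the real $3\times3$ matrix $D_{\mathcal{II}}^{-1}H$, and so is simple. Extend $z$ uniquely by requiring $(Lz)_k=0$ for $k\notin\mathcal I$, and normalise it to obtain $z^0$.

It remains to prove uniformity. We have $\det(I-Z(0))=1-h_-/h_+$ and $\det(I-Z(\vartheta))=0$. This determinant is uniformly Lipschitz on $[0,1]$, so $\vartheta\ge c(1-h_-/h_+)$.

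If $h_->0$, then (3) gives $r_{j+1}\ge cr_{j-1}$ for every $j$. If $h_-=0$, then $\vartheta\ge c$, and (3) gives $r_{j+1}\ge cr_j$. In either case the $r_j$ are uniformly comparable. The bounds on $D$ and $z^0$ follow. ∎

### C. Euler-Lagrange Systems

Follower $i$ has coordinates $q_i\in\mathbb R^p$ and obeys
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)+\zeta_i(t)=\tau_i . \tag{4}$$
Fix constants $0<k_m<k_M$, $k_C,k_\zeta>0$ and $k_g,k_p,k_q\ge0$. A plant, consisting of the followers and the leader trajectory, is *admissible* if the following hold.

- **P1.** $M_i$ is smooth and symmetric, with $k_mI\le M_i\le k_MI$.
- **P2.** $C_i$ is formed from the Christoffel symbols of $M_i$, so $\dot M_i=C_i+C_i^\top$. It satisfies $\|C_i\|\le k_C\|\dot q_i\|$.
- **P3.** $g_i$ is continuous and $\zeta_i$ is measurable, with $\|g_i\|\le k_g$ and $\|\zeta_i\|\le k_\zeta$.
- **P4.** $q_0$ is $C^2$, with $\|\dot q_0\|\le k_p$ and $\|\ddot q_0\|\le k_q$.

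These are the bounds used in [1], with the leader bounds stated per agent. The Christoffel requirement ensures that our counterexamples are true Lagrangian systems.

### D. Problem Statement

The algorithm of [1] is
$$\begin{aligned}\tau_i&=-\eta\sum_{j=0}^na_{ij}\big(q_i-q_j+\mu(\dot q_i-\dot q_j)\big)-\beta\sigma_i,\\ \sigma_i&\in\operatorname{Sgn}\big(q_i-\hat r_i+\mu(\dot q_i-\hat v_i)\big).\end{aligned}\tag{5}$$
The estimates $\hat r_i,\hat v_i$ come from the finite-time observer of [18]. We assume only that they are continuous and equal $q_0,\dot q_0$ after a finite time. Solutions are absolutely continuous solutions of the resulting differential inclusion. Let $\tilde q$ stack the errors $q_i-q_0$, and put $v=\dot{\tilde q}$.

**Definition 2.** The *guaranteed radius* $R^*$ is the supremum of all $R\ge0$ with the following property. For every admissible plant and all such estimates, each maximal solution with
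$$\|\tilde q(0)\|+\mu\|v(0)\|<R$$
exists for all $t\ge0$ and satisfies $(\tilde q,v)\to0$.

The problem is to determine $R^*$. Put $\xi=k_g+k_\zeta+k_Mk_q+k_Ck_p^2$. By "sufficiently large gains" we mean that, for a suitable $K\ge1$,
$$\beta>\xi,\qquad \eta\mu^2\ge Kk_M,\qquad \eta^2\mu^2\ge Kk_C\beta . \tag{6}$$
For any $\beta>\xi$ and $\mu>0$, these inequalities hold for all large $\eta$. They involve no initial conditions. They imply
$$\beta/\eta\le\rho/K,\qquad \eta\mu\ge\sqrt K\,k_Ck_p .$$

## III. The Guaranteed Radius on Fixed Directed Networks

### A. An Estimate with an Adjustable Decay Rate

Let $M$ and $C$ be block diagonal with blocks $M_i$ and $C_i$. Since $\|C_i\dot q_0\|\le k_Ck_p(\|v_i\|+k_p)$, the closed loop can be written
$$M\dot v+Cv=-\eta L(\tilde q+\mu v)+b+w,\qquad\|b_i\|\le k_Ck_p\|v_i\|, \tag{7}$$
where $w_i=d_i-\beta\sigma_i$ and $\|d_i\|\le\xi$.

Take $\Gamma\le I$ with $\underline\lambda:=\lambda_{\min}(S)>0$, and define
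$$N=\big(\|\tilde q\|^2+\eta^{-1}v^\top Mv\big)^{1/2},\qquad\alpha_0=\min\{1,\|A\|^2/\underline\lambda^2\}.$$
Under (6), $N\le\|\tilde q\|+\mu\|v\|$.

**Lemma 3.** There are $c_1>0$ and $K_1,K\ge1$ such that the following hold under (6), for every positive $\alpha\in[\alpha_0,1]$.

(a) Let $w$ be any input in (7) with $\|w\|\le W$ for $t\ge t_0$. If
$$N(t_0)+\frac{W}{\eta\sqrt\alpha}\le\frac{c_1\rho}{\alpha},\tag{8}$$
then
$$N(t)\le K_1\Big(e^{-c_1\alpha(t-t_0)/\mu}N(t_0)+\frac W{\eta\sqrt\alpha}\Big).\tag{9}$$
If $\alpha=1$ and $(\tilde q_i+\mu v_i)^\top w_i\le0$ for all $i$, one may put $W=0$ in (8) and (9).

(b) Let $w_i=d_i-\beta\sigma_i$ with $\|d_i\|\le\beta$ for $t\ge t_0$. If $N(t_0)\le c_1\rho/(2\alpha)$, then $N\to0$.

The constants $c_1,K_1$ depend only on lower bounds for $\underline\lambda$ and $\min_i\gamma_i$, and an upper bound for $\|S\|$. The constant $K$ depends also on $n$ and $p$.

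*Proof.* Consider
$$V=\tfrac12\eta(1+\alpha)\tilde q^\top S\tilde q+\tfrac\alpha\mu\tilde q^\top\Gamma Mv+\tfrac12v^\top\Gamma Mv .$$
For $\alpha=1$ this is the function used in [1]. Choose $K$ with $K^{-1}+2K^{-1/2}\le\underline\lambda/8$. The cross term has magnitude at most $\frac14v^\top\Gamma Mv+\frac18\eta\underline\lambda\|\tilde q\|^2$. Hence $c\eta N^2\le V\le\bar c\eta N^2$.

Using P2 and (7), we obtain almost everywhere
$$\begin{aligned}\dot V={}&-\eta\Big[\mu v^\top Sv+\tfrac\alpha\mu\tilde q^\top S\tilde q+(1-\alpha)v^\top A\tilde q\Big]\\&+\tfrac\alpha\mu\big(v^\top\Gamma Mv+\tilde q^\top\Gamma C^\top v\big)+\big(v+\tfrac\alpha\mu\tilde q\big)^\top\Gamma(b+w).\end{aligned}$$
Put $Q=\mu\|v\|^2+\frac\alpha\mu\|\tilde q\|^2$. Then
$$Q\ge2\sqrt\alpha\,\|\tilde q\|\|v\|,\qquad Q\ge\tfrac\alpha\mu N^2,\qquad\big\|v+\tfrac\alpha\mu\tilde q\big\|^2\le2Q/\mu .$$
The condition $\alpha\ge\alpha_0$ gives $(1-\alpha)\|A\|\le\underline\lambda\sqrt\alpha$, so the square bracket is at least $\underline\lambda Q/2$. Since $\|C\|\le k_C(\|v\|+k_p)$,
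$$\dot V\le-\eta Q\Big[\frac{\underline\lambda}2-\frac{k_M}{\eta\mu^2}-\frac{2k_Ck_p}{\eta\mu}-\frac{\alpha\|\tilde q\|}\rho\Big]+\big(v+\tfrac\alpha\mu\tilde q\big)^\top\Gamma w .\tag{10}$$
As long as $\|\tilde q\|\le\underline\lambda\rho/(8\alpha)$, it follows that
$$\dot V\le-\frac{\eta\underline\lambda}4Q+W\sqrt{2Q/\mu}\le-\frac{c\alpha}\mu V+\frac{4W^2}{\eta\underline\lambda\mu}.$$
Integration gives (9) up to the first exit from this region. Decrease $c_1$ so that $K_1c_1<\underline\lambda/8$. Then (8) and (9) exclude an exit. Under the sign condition with $\alpha=1$, the last term of (10) can be dropped. This proves (a).

For (b), take $W=2\sqrt{np}\,\beta$ and enlarge $K$ so that $W/\eta\le c_1\rho/(8K_1)$. Then (8) holds, and
$$\limsup_{t\to\infty}N(t)\le\frac{c_1\rho}{8\sqrt\alpha}<\frac{c_1\rho}{4\alpha}.$$
The hypothesis of (b) therefore holds at all late times with $\alpha$ replaced by $\min\{2\alpha,1\}$. After finitely many repetitions it holds with $\alpha=1$. Once the observer has converged, the sign condition in (a) also holds. Then (9) with $W=0$ gives convergence. ∎

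### B. Steering by the Inertia Matrix

Put $m_0=(k_m+k_M)/2$. For $M=m(q)I$, the Christoffel matrix is
$$C=\tfrac12\big[(\nabla m^\top\dot q)I+\dot q\,\nabla m^\top-\nabla m\,\dot q^\top\big].$$
It is a multiple of the identity plus a skew matrix, and
$$\|C\|=\tfrac12\|\nabla m\|\|\dot q\|,\qquad C\dot q=(\nabla m^\top\dot q)\dot q-\tfrac12\|\dot q\|^2\nabla m .\tag{11}$$

**Lemma 4.** Let $q:[0,\infty)\to\mathbb R^p$ be an injective $C^1$ curve with $\|q(t)\|\to\infty$. Suppose $\dot q$ is locally Lipschitz and never zero. Let $f(t)$ be continuous, with
$$f^\top\dot q=0,\qquad\|f\|\le\tfrac12k_C\|\dot q\|^2 .$$
For each $\varepsilon_0>0$ there is $M=mI$ satisfying P1 and P2, with $|m-m_0|\le\varepsilon_0$, such that almost everywhere along the curve
$$\|M\ddot q+C\dot q-(m_0\ddot q+f)\|\le\varepsilon_0 .$$

*Proof.* The image $E$ of the curve is closed, and the curve is bi-Lipschitz on compact time intervals. The field $\phi(q(t))=-2f(t)/\|\dot q(t)\|^2$ is continuous on $E$, is normal to the curve, and has norm at most $k_C$. Thus (W1) applies and gives a function $\psi$.

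Choose a locally finite family of smooth functions $\chi_j\ge0$ with compact supports in $\{\|\nabla\psi\|<\frac32k_C\}$. Require their sum to be at most $1$ everywhere and equal to $1$ on $E$. Set
$$m=m_0+\sum_j\varepsilon_j\chi_j\sin(\psi/\varepsilon_j).$$
Choose $\varepsilon_j>0$ with $\sum_j\varepsilon_j(1+\sup\|\nabla\chi_j\|)$ small. Then $m$ is uniformly as close to $m_0$ as we wish, and $\|\nabla m\|\le\frac74k_C$. On $E$ we have $m=m_0$ and $\nabla m=\phi$. By (11), $M\ddot q+C\dot q=m_0\ddot q+f$ exactly.

Finally, smooth $m$ using (W2), keeping $\|\nabla m\|\le2k_C$. The curve visits each compact set only during a bounded time interval, on which $\dot q$ and $\ddot q$ are bounded. The error function in (W2) can therefore be chosen to give the stated residual. ∎

### C. An Auxiliary Gyroscopic Network

For the upper bounds we take $q_0\equiv0$, $g_i=0$ and exact estimates. Represent the first two coordinates of follower $j$ by $z_j\in\mathbb C$. Given $\kappa>0$, use the time $s=\kappa t/\mu$, and denote $d/ds$ by a prime. Consider
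$$\epsilon z''+(\kappa L+\mathrm iD)z'+Lz=u,\qquad\epsilon=\frac{m_0\kappa^2}{\eta\mu^2},\tag{12}$$
$$u\in-(\beta/\eta)\operatorname{Sgn}(z+\kappa z'),\tag{13}$$
where $D$ is real and diagonal. Write $X=(z,z')$. Under (6), $\epsilon\le\kappa^2/K$.

In the original time, (12) and (13) say that $m_0\ddot z_j+f_j=\tau_j$. Here $\tau_j$ is the control (5), and $f_j=\mathrm i\eta D_{jj}z_j'$ is orthogonal to $\dot z_j$. Moreover,
$$|z_j'|\ge4|D_{jj}|\rho/\kappa^2\quad\Longrightarrow\quad|f_j|\le\tfrac14k_C|\dot z_j|^2 .\tag{14}$$
We therefore look for growing solutions with speeds of order $\rho/\kappa^2$ or more. Two lemmas allow us to neglect the signum term and the mass while doing so.

**Lemma 5.** Let $L(s),D(s)$ be piecewise continuous and $\ell$-periodic. Suppose all solutions of (12) satisfy
$$\sup_{[0,\ell]}\|X\|\le B\|X(0)\|+B'\|u\|_\infty .$$
Let $X^0$ be a solution with $u=0$, and let $\Lambda>1$. Then (12) and (13) have a solution with
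$$\|X(s)-X^0(s)\|\le K_2B'(\beta/\eta)\Lambda^k\qquad\text{for }s\in[k\ell,(k+1)\ell],\ k\ge0,$$
where $K_2$ depends only on $n,B,\Lambda$.

*Proof.* The monodromy matrix $\Phi$ has $2n$ eigenvalues and norm at most $B$. Choose $r\in(1,\Lambda)$ at distance at least $(\Lambda-1)/(4n+2)$ from $1$ and from the moduli of all the eigenvalues. By Cramer's rule, the resolvent is bounded on $|\varsigma|=r$ in terms of $n,B,\Lambda$. Expand it there as
$$(\varsigma I-\Phi)^{-1}=\sum_{k\in\mathbb Z}E_k\varsigma^{-k-1}.$$
Then $\|E_k\|\le\bar cr^k$. Also, $E_k-\Phi E_{k-1}$ equals $I$ for $k=0$ and vanishes otherwise.

For bounded $u$, let $U_j$ be the state at time $(j+1)\ell$ produced by $u$ from the zero state at time $j\ell$. Thus $\|U_j\|\le B'\|u\|_\infty$. The vectors
$$Y_k=\sum_{j\ge0}E_{k-1-j}U_j$$
satisfy $Y_{k+1}=\Phi Y_k+U_k$. They are therefore the values at times $k\ell$ of a solution $Y[u]$ of (12). On the $k$th period, $\|Y[u]\|\le\bar cB'\|u\|_\infty r^k$.

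Let $\mathcal U$ be the weak-star compact convex set of inputs whose real components are bounded by $\beta/\eta$. Map $u\in\mathcal U$ to the set of measurable selections of the right side of (13) along $X^0+Y[u]$. The values are nonempty and convex.

The set $\mathcal U$ is metrisable, and weak-star convergence of inputs implies pointwise convergence of $Y[u]$. Wherever a component of the limiting $z+\kappa z'$ is nonzero, the corresponding selections are eventually constant. The map thus has closed graph, and (FP) gives the required solution. ∎

The second lemma is a two-time-scale estimate of the usual kind [19], with the dependence on $\ell$ made explicit.

**Lemma 6.** Let $L,D$ be constant. Put $F=-(\kappa L+\mathrm iD)^{-1}L$ and $y=z'-Fz$. Suppose $\ell\ge1$, $\|F\|\le B$, and $\|e^{sF}\|\le B$ on $[0,\ell]$. There are $c,\bar c$, depending only on $L$ and $B$, such that the following hold on $[0,\ell]$ when $\epsilon\ell/\kappa\le c$. Every solution of (12) satisfies
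$$\|X\|\le\bar c\big(\|X(0)\|+\ell\|u\|_\infty/\kappa\big).\tag{15}$$
If $u=0$, then also
$$\begin{aligned}\|z-e^{sF}z(0)\|&\le\bar c(\epsilon\ell/\kappa)\|X(0)\|,\\ \|y\|&\le\bar ce^{-c\kappa s/\epsilon}\|y(0)\|+\bar c(\epsilon\ell/\kappa)\|X(0)\|.\end{aligned}\tag{16}$$

*Proof.* Put $P=\kappa L+\mathrm iD$. With $\Gamma$ from Lemma 1(a), $\Gamma P+P^*\Gamma=2\kappa S>0$. Hence $P$ is invertible, and $\|e^{-sP/\epsilon}\|\le\bar ce^{-c\kappa s/\epsilon}$. Equation (12) becomes
$$z'=Fz+y,\qquad y'=-\epsilon^{-1}(Py-u)-Fz'.$$
Let $\bar X=\sup_{[0,\ell]}\|X\|$. Variation of constants, first for $y$ and then for $z$, gives
$$\begin{aligned}\|y\|&\le\bar ce^{-c\kappa s/\epsilon}\|y(0)\|+\bar c(\epsilon\bar X+\|u\|_\infty)/\kappa,\\ \|z-e^{sF}z(0)\|&\le\bar c\ell(\epsilon\bar X+\|u\|_\infty)/\kappa .\end{aligned}$$
For small $\epsilon\ell/\kappa$, the terms in $\bar X$ can be absorbed, which gives (15). Substituting back gives (16). ∎

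### D. Main Result

**Theorem 1.** Let $p\ge2$, and let the graph be fixed and rooted at the leader.

(a) If $\delta=0$, there is $K$ such that (6) implies $R^*=\infty$.

(b) If $\delta>0$, then for all $\eta,\mu>0$ and $\beta\ge0$, some admissible plant has an unbounded solution. In particular, $R^*<\infty$.

(c) If $\delta>0$, there are $c,\bar c,K$ such that (6) implies
$$c\,\frac{\eta\mu^2}{k_C\delta^2}\le R^*\le\bar c\,\frac{\eta\mu^2}{k_C\delta^2}.$$

The threshold $K$ depends only on the graph and $p$. The constants $c,\bar c$ depend only on the graph, and can be chosen uniformly on $\mathcal S(n,\underline a,\bar a)$.

*Proof.* Parts 1 and 2 give the convergence statements. Part 3 finds a growing mode of (12), and Part 4 turns it into a solution of (4) and (5).

*Part 1: Global tracking.* Let $\delta=0$. Order the strongly connected components so that each senses only itself, earlier components and the leader. A component obeys (7) with its own block of $L$, and with
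$$\eta\sum_{j\text{ in earlier components}}a_{ij}(\tilde q_j+\mu v_j)\tag{17}$$
added to $d_i$. By Lemma 1(b), we can arrange $\alpha_0=0$ for each block.

If the earlier components are bounded, then so is $w$, and (8) holds for sufficiently small $\alpha$. By induction, all errors are bounded and the solution exists for all time.

If the earlier components converge, then (17) eventually has norm below $\beta-\xi$. Apply Lemma 3(b) from such a time, with $\alpha$ sufficiently small. A second induction proves (a).

*Part 2: The lower bound.* Let $\delta>0$. Lemma 3(b) with $\alpha=1$ gives $R^*\ge c_1\rho/2$, which suffices when the constants may depend on the graph. On $\mathcal S$, Lemma 1(c) allows $\alpha=\min\{1,\bar c\delta^2\}$ with uniform constants. Hence $R^*\ge c\rho/\delta^2$ uniformly.

*Part 3: A growing mode.* Take $\mathcal I,D,\vartheta,z^0$ from Lemma 2, and put $\nu=1-\mathrm i\vartheta$. The modes of (12) are determined by the matrix
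$$\Pi(\lambda)=\epsilon\lambda^2I+(1+\kappa\lambda)L+\mathrm i\lambda D .$$
For $\epsilon=0$ and $\lambda_0=-(\kappa+\mathrm i/\nu)^{-1}$, the matrix $\Pi(\lambda_0)$ is a nonzero multiple of $L-\nu D$. We use two values of $\kappa$:
$$\kappa=0:\ \ \lambda_0=\vartheta+\mathrm i;\qquad\quad\kappa=\kappa_*:=\frac{\vartheta}{2(1+\vartheta^2)}:\ \ \lambda_0=\frac{1+\vartheta^2}{\vartheta/2-\mathrm i}.$$
In both cases $\operatorname{Re}\lambda_0>0$ and $1\le|\lambda_0|\le4$. Also $\vartheta/8\le\kappa_*\le1/4$.

The polynomial $\det\Pi$ is not identically zero, since $\Pi(0)=L$. By Hurwitz's theorem, as $(\epsilon,\kappa)$ tends to $(0,0)$ or $(0,\kappa_*)$, it has a root $\lambda$ tending to the corresponding $\lambda_0$. The limiting kernel is one-dimensional, so a suitably chosen unit null vector $\hat z$ tends to $z^0$.

Apply Lemma 5 to the unforced solution $R_0e^{\lambda s}\hat z$, with $R_0>0$, $\ell=1$ and $\Lambda=e^{\operatorname{Re}\lambda_0/2}$. For $\lambda$ near $\lambda_0$, we get a solution of (12) and (13) with
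$$\big\|R_0^{-1}e^{-\lambda s}X(s)-(\hat z,\lambda\hat z)\big\|\le\frac{K_2B'\beta}{\eta R_0}\qquad(s\ge0).\tag{18}$$

*Part 4: Divergence.* Suppose that $(\lambda,\hat z)$ is close enough to $(\lambda_0,z^0)$, that the right side of (18) is small enough, and that
$$R_0\ge\frac{8\|D\|}{\min_{j\in\mathcal I}|z_j^0|}\,\frac\rho{\kappa^2}.\tag{19}$$
Here "close enough" and "small enough" depend only on the graph. Then, for $j\in\mathcal I$ and all $s\ge0$,
$$\operatorname{Re}(z_j'/z_j)\ge\tfrac12\operatorname{Re}\lambda_0,\qquad|z_j'|\ge\tfrac12R_0|z_j^0|.$$
Thus $|z_j|$ increases strictly to infinity, so the curve is injective. By (14), Lemma 4 applies to it.

Give the followers in $\mathcal I$ the inertia matrices from Lemma 4, and let $\zeta_j$ cancel the residual. Give all other followers the inertia $m_0I$ and no disturbance. Keep any coordinates beyond the first two at zero. For small $\varepsilon_0$, this is an unbounded solution of an admissible plant.

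For (b), fix the gains. Choose $\kappa$ small, which also makes $\epsilon$ small, and then choose $R_0$ large. All three conditions are met.

For (c), take $\kappa=\kappa_*$ and equality in (19). Under (6), $\epsilon\le1/K$. For large $K$, (15) bounds $B$ and $B'$ in terms of the graph alone. Since $\beta/\eta\le\rho/K$, the right side of (18) is $O(1/K)$. All three conditions therefore hold for large $K$.

The initial size of the solution is $\|z(0)\|+\kappa\|z'(0)\|\le3R_0$. By Lemma 2, $R_0\le\bar c\rho/\delta^2$, with a uniform constant on $\mathcal S$. ∎

**Remark 1 (Choosing the graph).** Undirected and acyclic follower graphs have $\delta=0$. Every rooted network can thus be given global tracking by retaining only a spanning tree and choosing the gains by (6). Equality of in-degrees and out-degrees is not enough, as Section V shows.

**Remark 2 (The diverging plants).** In Theorem 1, only three followers have nonconstant inertia. The leader is at rest, the observer is exact, and there is no gravity. The disturbance serves only to absorb the smoothing error in Lemma 4. If $C^1$ inertia matrices are allowed, it can be taken to be zero. The plant is chosen after the gains, as Definition 2 permits. A particular robot may have a much larger region of attraction.

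## IV. The Guaranteed Radius on Dynamic Networks

Let the graph switch within a finite family. Assume each follower graph is undirected and connected, so each grounded Laplacian $L_j$ is symmetric, irreducible and positive definite. Define $R^*(\pi_d)$ as in Definition 2, requiring convergence also for every switching signal whose switches are at least $\pi_d$ apart. There may be infinitely many switches.

Each graph in the family gives global tracking at large gains, by Theorem 1(a). The decay rate in (9), however, falls as the radius grows. The usual dwell-time argument [20] therefore covers only a bounded set. The next theorem shows that this limitation is real.

**Theorem 2.** Let $p\ge3$. Suppose two matrices of the family, say $L_1$ and $L_2$, are not proportional. There are $c,\bar c,K$, depending only on the family and $p$, such that (6) and $\pi_d\ge K\mu$ imply
$$c\,\frac{\eta\mu\pi_d}{k_C}\le R^*(\pi_d)\le\bar c\,\frac{\eta\mu\pi_d}{k_C}.$$
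In particular, under (6), no finite dwell time guarantees global tracking.

*Proof.* Part 1 proves the lower bound. Part 2 constructs a short switching cycle that amplifies a rotation. Part 3 lengthens the cycle to respect the dwell time, and Part 4 realises it with an admissible plant.

*Part 1: The lower bound.* Take $\Gamma=I$, so that $\alpha_0=0$, and use common constants in Lemma 3. The quantity $N$ does not depend on the graph. Put
$$\alpha_1=\frac{2\mu\log(2K_1)}{c_1\pi_d},$$
which is at most $1$ for large $K$.

Let $\alpha\in[\alpha_1,1]$ and $U=W/(\eta\sqrt\alpha)$. Over an interval of length $T\ge\pi_d$ between switches, (9) gives
$$N_{\rm end}\le\tfrac12e^{-c_1\alpha T/(2\mu)}N_{\rm start}+K_1U .$$
Iterating, and allowing for incomplete first and last intervals, we obtain
$$N(t)\le3K_1^2\big(e^{-c_1\alpha(t-t_0)/(2\mu)}N(t_0)+U\big).$$
By induction, (8) holds at every switch if $N(t_0)+U\le c_1\rho/(4K_1^2\alpha)$.

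Thus Lemma 3(a) holds for the switched system on $[\alpha_1,1]$, with new constants. The proof of Lemma 3(b) uses only (a), so it also applies. Hence $R^*(\pi_d)\ge c\rho/\alpha_1$, which is the stated lower bound.

*Part 2: An amplifying cycle.* Choose $x>0$ such that $L_1x$ and $L_2x$ have no zero entries and are not parallel. A generic positive vector will do, because $L_1^{-1}L_2$ is not scalar. For $j=1,2$, set
$$D_j=\operatorname{diag}\big((L_jx)_k/x_k\big),\qquad J_j=D_j^{-1}L_j .$$
Then $J_jx=x$.

For any invertible real diagonal $D$, the matrix $D^{-1}L_j$ is self-adjoint in the inner product defined by $L_j$. It is therefore diagonalisable with real spectrum, and $e^{\mathrm isD^{-1}L_j}$ is bounded uniformly in $s$ and $D$.

The matrix $L_j-D_j$ is irreducible, has nonpositive off-diagonal entries, and annihilates $x>0$. By the Perron-Frobenius theorem its kernel is one-dimensional. So $1$ is a simple eigenvalue of $J_j$, and its left eigenvector is $(L_jx)^\top$.

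Choose $s_1>0$ small, and then $s_2>0$ small, so that $1$ is a simple eigenvalue of
$$e^{\mathrm is_2(J_2-I)}e^{\mathrm is_1(J_1-I)}.$$
Put $s_*=s_1+s_2$. Let $J(s)=J_1$ on $[0,s_1)$ and $J(s)=J_2$ on $[s_1,s_*]$. For a real, diagonal, piecewise constant $E(s)$, consider
$$z'=\mathrm i(I+hE(s))J(s)z .\tag{20}$$
This is (12) with $\epsilon=\kappa=0$, $u=0$, $L=L_j$ and $D=D_j(I+hE)^{-1}$.

For small $h$, its transition matrix $\Psi_h$ over $[0,s_*]$ has a simple eigenvalue $\Lambda_h$, with eigenvector $x+O(h)$. First-order perturbation gives
$$\Lambda_h=e^{\mathrm is_*}\Big(1+\mathrm ih\int_0^{s_*}\psi(s)E(s)x\,ds+O(h^2)\Big).\tag{21}$$
Here the row vector $\psi$ solves $\psi'=-\mathrm i\psi(J-I)$, with $\psi(0)=\psi(s_*)$ and $\psi x=1$.

Suppose $\psi$ were real throughout. Then $\psi'$ would be both real and purely imaginary, hence zero. The constant $\psi$ would be a left eigenvector of both $J_1$ and $J_2$ for the eigenvalue $1$. This is impossible, since $L_1x$ and $L_2x$ are not parallel.

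Some component of $\operatorname{Im}\psi$ therefore has a strict sign on an interval. Let $E$ have a single nonzero entry, of the opposite sign, in that component and on that interval. By (21), $|\Lambda_h|>1$ for all small $h>0$. We fix this $E$.

*Part 3: Waiting between switches.* We choose $h$ small, then $\theta\in(0,h)$ small, and finally $K$ large. The $O(\cdot)$ constants in this part depend only on $L_1,L_2,x,s_1,s_2,E$. Set
$$\kappa=\sqrt{\theta\mu/\pi_d}\le\sqrt{\theta/K}.$$
For large $K$ we have $\kappa\le\theta$. In the time $s$, the dwell time is $\theta/\kappa\ge\sqrt{\theta K}$.

The function $s\mapsto e^{\mathrm isJ_j}$ is almost periodic. For large $K$ we can therefore find
$$\ell_j\in[\theta/\kappa,2\theta/\kappa]\quad\text{with}\quad\|e^{\mathrm i\ell_jJ_j}-I\|\le\theta .$$
Before the portion of (20) that uses $L_j$, insert a waiting interval of length $\ell_j$ on which $(L,D)=(L_j,D_j)$. Repeat the resulting cycle periodically. It respects the dwell time, has period $\ell\le5\theta/\kappa$, and consists of a fixed number of constant pieces.

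Consider (12) with these coefficients. On each piece, $F=\mathrm iD^{-1}L+O(\kappa)$. Since $e^{\mathrm isD^{-1}L}$ is bounded, Gronwall's inequality gives
$$e^{sF}=e^{\mathrm isD^{-1}L}+O(\theta)\qquad(0\le s\le\ell).$$
Also $\epsilon\ell/\kappa\le5\theta$, so Lemma 6 applies on each piece. For large $K$, the exponential factor in (16) is below $\theta$ at the end of every piece.

Composing the pieces has two consequences. First, the hypothesis of Lemma 5 holds with
$$B=O(1),\qquad B'=O(\kappa^{-2}).\tag{22}$$
Second, the monodromy matrix is within $O(\theta)$ of the map
$$(z,z')\mapsto(\Psi_hz,\ \mathrm iD^{-1}L\Psi_hz),$$
where $D,L$ are those of the last piece. This map has $\Lambda_h$ as a simple eigenvalue. If $\theta$ is small enough in terms of $h$, the monodromy matrix therefore has a simple eigenvalue of modulus greater than
$$\Lambda:=(1+|\Lambda_h|)/2>1,$$
with eigenvector $(x,\mathrm ix)+O(h)$.

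Let $X^0$ be the unforced solution starting from this eigenvector. On the waiting intervals $D^{-1}Lx=x$. The other pieces have bounded length, and on them $D^{-1}Lx=x+O(h)$. Thus, if $X^0=e^{\mathrm is}(x,\mathrm ix)+O(h)$ at the start of a piece, then $y=O(h)$ there, and (16) carries the same estimate across the piece. By induction,
$$X^0(s)=e^{\mathrm is}(x,\mathrm ix)+O(h)\qquad(0\le s\le\ell).\tag{23}$$
We take $h$ so small that this error is below $\frac14\min_kx_k$.

Finally, replace $D$ by a continuous periodic real diagonal matrix with no larger norm, close to $D$ in $L^1(0,\ell)$. With all other parameters fixed, the transition matrices change arbitrarily little. Hence (22), the simple eigenvalue of modulus greater than $\Lambda$, and the strict error bound in (23) all persist.

*Part 4: Divergence.* Put
$$R_0=\frac{8\max\{1,\sup\|D\|\}}{\min_kx_k}\,\frac\rho{\kappa^2},$$
and apply Lemma 5 to $R_0X^0$. By (22) and $\beta/\eta\le\rho/K$, the error on the $k$th period is at most $\bar cR_0\Lambda^k/K$. For large $K$, we obtain a solution of (12) and (13) that satisfies, on the $k$th period,
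$$|z_j|,\ |z_j'|\ge\tfrac12R_0x_j\Lambda^k\qquad(j=1,\dots,n).$$
Each $z_j$ tends to infinity, and (14) applies. Also $|\dot z_j|\ge4\eta\mu/k_C$, so (6) gives $\beta\le\frac14k_C|\dot z_j|^2$.

These planar curves may cross themselves, so we separate the crossings with a third coordinate. Define
$$q_j(t)=\big(z_j,\ \varphi(t),\ 0,\dots,0\big),\qquad\varphi(t)=\varepsilon_0(2-e^{-t}).$$
Each $q_j$ is injective. Since $\varphi+\mu\dot\varphi>0$, the third component of $\sigma_j$ equals $1$. Uniformly in time,
$$\tau_j-m_0\ddot q_j=\tilde f_j+O(\varepsilon_0),\qquad\tilde f_j=\big(\mathrm i\eta D_{jj}z_j',\ -\beta,\ 0,\dots,0\big).$$
The force $\tilde f_j$ is continuous, has norm at most $\frac12k_C\|\dot q_j\|^2$, and satisfies $\tilde f_j^\top\dot q_j=-\beta\dot\varphi$. The speed is bounded below, so the projection of $\tilde f_j$ orthogonal to $\dot q_j$ differs from $\tilde f_j$ by $O(\varepsilon_0)$.

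Apply Lemma 4 to this projection, and set $\zeta_j=\tau_j-M_j\ddot q_j-C_j\dot q_j$. Then $\zeta_j=O(\varepsilon_0)$, so the plant is admissible for small $\varepsilon_0$. It has an unbounded solution whose initial size is at most
$$\bar c\,\frac{\rho}{\kappa^2}=\frac{\bar c}{\theta}\,\frac{\eta\mu\pi_d}{k_C}.$$
Since $\theta$ depends only on the family, the upper bound follows. The final assertion holds because $R^*(\pi_d)$ is nondecreasing in $\pi_d$. ∎

**Remark 3 (Small changes of topology).** The matrices $L_1$ and $L_2$ may differ by an arbitrarily small change in one undirected edge weight. The constants depend on the size of that change, but global tracking is still lost.

## V. An Explicit Example

Let three followers sense the leader with weight $1$. Let $a_{j,j\pm1}=1\pm b$, with follower indices modulo 3 and $0\le b\le\frac12$. Within the follower graph, every in-degree equals the corresponding out-degree. Inverting $L$ gives
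$$\delta=\frac{(4+b+b^2)^3-(4-b+b^2)^3}{(8+b^2)^3}=\frac{3b}{16}+O(b^3).$$
By Theorem 1, large gains give global tracking for $b=0$, and a radius of order $\rho/b^2$ for $b>0$.

When $b>0$ and $\beta=0$, a diverging plant can be written down with smooth inertia and no disturbance. Take $p=2$. The vector $(e^{2\pi\mathrm ij/3})_j$ is an eigenvector of $L$ with eigenvalue $\nu=4-\mathrm i\sqrt3\,b$. Put $k=\sqrt3\,b/8$ and $\lambda=\omega(k+\mathrm i)$, where $\omega$ is the positive root of
$$m_0k\omega^2+4\eta\mu\omega=\frac{4\eta k}{1+k^2}.$$
This equation says that $m_0\lambda+\eta\nu(\mu+1/\lambda)=-\mathrm iB$ for a real number $B$. Define
$$m_j(z)=m_0-\frac{2kB}{\omega(1+k^2)}\,\frac{\chi(|z|)}{l}\,\sin\Big(l\Big[\arg z-\frac{2\pi j}3-\frac1k\log\frac{|z|}{R_0}\Big]\Big).$$
Here $l$ is a large integer. The smooth cutoff $\chi\in[0,1]$ equals $1$ on $[R_0,\infty)$ and vanishes below a slightly smaller radius.

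Along the logarithmic spirals
$$q_j(t)=R_0e^{2\pi\mathrm ij/3}e^{\lambda t},$$
we have $m_j=m_0$, and (11) gives $C_j\dot q_j=\mathrm iB\dot q_j$. The spirals therefore solve (4) and (5) exactly, and they grow at rate $k\omega>0$.

Moreover, $\|\nabla m_j\|\le2|B|\chi/(|\lambda||z|)+O(1/l)$. The plant can thus be made admissible whenever $R_0>|B|/(k_C|\lambda|)$. As $b\to0$ with fixed gains, $\omega\sim k/\mu$ and $B\sim4\eta/\omega$. The threshold is then asymptotic to $3\rho/\delta^2$, the scale found in Theorem 1.

## VI. Conclusion

For agents with at least two degrees of freedom on a fixed rooted graph, the algorithm of [1] can guarantee global tracking exactly when every strongly connected component is detail-balanced. Otherwise, the length $\eta\mu^2/k_C$ in its stability proof is the true order of the guaranteed radius at large gains. On strongly connected follower graphs with weights in a fixed range, it is multiplied by a factor of order $\delta^{-2}$.

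For at least three degrees of freedom, switching among connected undirected graphs with nonproportional grounded Laplacians gives a radius of order $\eta\mu\pi_d/k_C$, at large gains and dwell times. The upper bounds do not cover one degree of freedom on fixed graphs, or fewer than three under switching. Those cases remain open.
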